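# A Short Convergence Proof for Adaptive Single-Loop Minimax Methods on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive gradient descent ascent finds stationary points of nonconvex–strongly-concave minimax problems on Riemannian manifolds without knowing the smoothness or concavity constants. Wang, He and Jiang (2026) give three convergence theorems for it, one deterministic and two stochastic, by tracking the distance from the dual iterate to the moving maximizer. We obtain all three from one short argument about function values. One inequality bounds the primal gradients by the dual gradients, a second bounds the dual gradients by the primal gradients, and substitution gives the rates. Second-order smoothness is never used, so the stochastic complexity without it improves from $\mathcal O(\epsilon^{-6})$ to $\mathcal O(\epsilon^{-4-\delta})$ for every $\delta>0$. With equal decay exponents we obtain $\mathcal O(\epsilon^{-4})$ when the stepsize ratio is below the inverse squared condition number. For unrestricted ratios, the original equal-exponent statement holds because its global gradient bound forces the dual manifold to be a point. It fails if that bound is required only along the iterates.

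## 1 Introduction

Robust learning with orthonormal weights and robust covariance estimation both lead to games whose variables lie on manifolds. A common model is

$$
\min_{x\in\mathcal M_x}\max_{y\in\mathcal M_y} f(x,y),\qquad f(x,y)=\mathbb E_{\xi\sim\mathcal D}[f(x,y;\xi)], \tag{1}
$$

where $f$ is smooth, possibly nonconvex in $x$, and geodesically strongly concave in $y$.

Wang, He and Jiang (2026), cited below as WHJ, proposed a single-loop method for (1). It is called RAGDA with exact gradients and RSAGDA with stochastic gradients. Its primal and dual stepsizes decay as powers $\alpha$ and $\beta$ of the accumulated squared gradient norms. This paper gives a short proof of its convergence guarantees.

### 1.1 Motivating example

Consider the pursuit game $f(x,y)=-\frac12\|x-y\|^2$ on $\mathbb R^n\times\mathbb R^n$, taken from Yang, Li and He (2022). A descent step of size $\eta_t$ and an ascent step of size $\gamma_t$ give

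$$
x_{t+1}-y_{t+1}=(1+\eta_t-\gamma_t)(x_t-y_t). \tag{2}
$$

So convergence requires the maximizing player to be the faster one.

The same requirement can be read from the values of a general $f$. To first order, the dual step raises $f$ by $\gamma_t\|\operatorname{grad}_yf\|^2$ and the primal step lowers it by $\eta_t\|\operatorname{grad}_xf\|^2$. If $f$ stays bounded, the total gain exceeds the total loss by at most a constant. Our proof is built on this observation.

### 1.2 Related works

The method of WHJ is a Riemannian version of TiAda (Li, Yang and He, 2023). These two papers contain the only earlier analyses of the iteration that we know. Both derive recursions for the squared distance from $y_t$ to the maximizer $y^*(x_t)$.

In WHJ this requires a triangle comparison inequality. Their deterministic proof also uses co-coercivity and several case distinctions. Their stochastic proofs differentiate $y^*$ and count the iterations at which the inverse stepsize jumps. The error in linearizing $y^*$ is the reason they need either $2\beta\le\alpha$ or Lipschitz second derivatives.

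Our argument draws on the following earlier ideas.

- **Function values in place of distances.** Yang, Kiyavash and He (2020) and Yang, Orvieto, Lucchi and He (2022) analyze Euclidean descent ascent with tuned stepsizes through a potential $\Phi+\lambda(\Phi-f)$, where $\Phi=\max_yf$. The latter paper reaches $\mathcal O(\epsilon^{-4})$ without Lipschitz Hessians. Li and Huang (2026) use the gap $\Phi-f$ for a different, variance-reduced adaptive method.
- **Dividing by the stepsize.** Dividing a descent inequality by the adaptive stepsize and summing by parts against bounded function values appears in Levy, Kavis and Cevher (2021) and Kavis, Levy and Cevher (2022). Our Lemma 1 is this argument, essentially as TiAda and WHJ use it.
- **A threshold and a lagged stepsize.** Waiting until the dual accumulator is large, and replacing $\eta_t$ by $\eta_{t-1}$, both come from TiAda. Wang, Zhang, Ma and Chen (2023) absorb a similar lag into an auxiliary function for AdaGrad.

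### 1.3 Main contributions

The new step is Lemma 2, which replaces the whole distance-tracking analysis by a Taylor expansion of $f$ itself. We keep $\Phi$ and $f$ separate and weight their increments by $1/\eta_t$ and $1/\gamma_t$, respectively. This gives the stated rate for every pair of exponents, and one estimate (Theorem 1) covers both exact and stochastic gradients.

Theorem 2 deduces Theorems 1, 2 and 3 of WHJ as they are stated. Proposition 1 shows what happens at the endpoint $\alpha=\beta$ of their third theorem. The proofs use no result from the papers above.

## 2 Preliminaries: Riemannian geometry

We use standard notation; see Boumal (2023). The distance is $d$. The vector $\operatorname{Exp}_z^{-1}(z')$ is the initial velocity of a minimizing geodesic from $z$ to $z'$, so its norm is $d(z,z')$. Parallel transport along this geodesic is $\Gamma_z^{z'}$, and $\operatorname{Retr}$ is a retraction.

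**Definition 1.** A possibly random point $(x,y)$ is *$\epsilon$-stationary* if $\mathbb E\|\operatorname{grad}_xf(x,y)\|^2\le\epsilon^2$ and $\mathbb E\|\operatorname{grad}_yf(x,y)\|^2\le\epsilon^2$.

The first five assumptions are those of WHJ, with the same numbering.

**Assumption 1 (Smoothness).** The function $f$ is continuously differentiable, and both

$$
\|\Gamma_x^{x'}\operatorname{grad}_xf(x,y)-\operatorname{grad}_xf(x',y')\|
\quad\text{and}\quad
\|\Gamma_y^{y'}\operatorname{grad}_yf(x,y)-\operatorname{grad}_yf(x',y')\|
$$

are at most $L\,(d(x,x')+d(y,y'))$ for all $x,x',y,y'$.

**Assumption 2 (Strong concavity).** For some $\mu>0$ and all $x,y,y'$,

$$
f(x,y')\le f(x,y)+\langle\operatorname{grad}_yf(x,y),\operatorname{Exp}_y^{-1}(y')\rangle-\tfrac\mu2d(y,y')^2 .
$$

We write $\kappa=L/\mu$.

**Assumption 3 (Value function).** The maximum $\Phi(x)=\max_yf(x,y)$ is attained at an interior point $y^*(x)$, so that $\operatorname{grad}_yf(x,y^*(x))=0$. The function $\Phi$ is bounded above and below, and $\|\operatorname{grad}\Phi\|\le G$.

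**Assumption 4 (Manifolds).** The manifold $\mathcal M_x$ is complete, and $\mathcal M_y$ is Hadamard with sectional curvature at least $\tau$, where $\tau<0$. There is a constant $\zeta$ such that all iterates satisfy $s_t/\tanh s_t\le\zeta$, where $s_t=\sqrt{|\tau|}\,d(y_t,y^*(x_t))$.

Since $\tanh\le1$, this gives

$$
d(y_t,y^*(x_t))\le\zeta/\sqrt{|\tau|}. \tag{3}
$$

We make no other use of $\tau$ or $\zeta$.

**Assumption 5 (Retraction).** There are constants $\bar c$ and $c_R$ such that, on either manifold, $z'=\operatorname{Retr}_z(u)$ satisfies

$$
d(z,z')^2\le\bar c\|u\|^2,\qquad\|\operatorname{Exp}_z^{-1}(z')-u\|\le c_R\|u\|^2 .
$$

In the stochastic setting, WHJ assume unbiased gradients with

$$
\|\operatorname{grad}_xf(x,y;\xi)\|\le G,\quad\|\operatorname{grad}_yf(x,y;\xi)\|\le G\qquad\text{for all }x,y,\xi. \tag{4}
$$

We use a weaker condition, which also includes exact gradients.

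**Assumption 6 (Bounded noise).** Each stochastic partial gradient is unbiased and differs from the exact partial gradient by at most $\sigma$ in norm.

Exact gradients have $\sigma=0$. Unbiased gradients satisfying (4) have $\sigma=2G$.

## 3 Riemannian adaptive gradient descent ascent

### 3.1 The algorithm

The inputs are a point $(x_0,y_0)$, positive numbers $v_0^x,v_0^y,\eta^x,\eta^y$, and exponents $0<\beta\le\alpha<1$.

**Algorithm 1 (RSAGDA of WHJ; RAGDA when $\sigma=0$).** For $t=0,1,2,\dots$:

1. Draw fresh independent samples $\xi_t^x,\xi_t^y$. Set $g_t^x=\operatorname{grad}_xf(x_t,y_t;\xi_t^x)$ and $g_t^y=\operatorname{grad}_yf(x_t,y_t;\xi_t^y)$.
2. Set $v_{t+1}^x=v_t^x+\|g_t^x\|^2$ and $v_{t+1}^y=v_t^y+\|g_t^y\|^2$.
3. Set $\eta_t=\eta^x/\max\{v_{t+1}^x,v_{t+1}^y\}^\alpha$ and $\gamma_t=\eta^y/(v_{t+1}^y)^\beta$.
4. Set $x_{t+1}=\operatorname{Retr}_{x_t}(-\eta_tg_t^x)$ and $y_{t+1}=\operatorname{Retr}_{y_t}(\gamma_tg_t^y)$.

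The formula in step 3 also defines $\eta_{-1}$. Both stepsize sequences are nonincreasing.

### 3.2 Convergence analysis

Denote the exact gradients by $p_t=\operatorname{grad}_xf(x_t,y_t)$ and $q_t=\operatorname{grad}_yf(x_t,y_t)$. For $T\ge1$, put

$$
P_T=\mathbb E\sum_{t<T}\|p_t\|^2,\qquad Q_T=\mathbb E\sum_{t<T}\|q_t\|^2,\qquad V_T=1+v_T^x+v_T^y .
$$

The rate is governed by the exponent

$$
\theta=\max\{\alpha,1-\beta\}<1 .
$$

The letter $C$ denotes a deterministic constant that may change between occurrences. It may depend on the constants in the assumptions and on the inputs, but never on $T$.

The descent of $\Phi$ bounds the primal gradients by the dual gradients.

**Lemma 1.** *Under Assumptions 1–6,*

$$
P_T\le\kappa^2Q_T+C\,\mathbb E[V_T^\theta].
$$

The ascent of $f$ gives a bound in the other direction. Its coefficient is governed by the eventual bound on the stepsize ratio,

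$$
\rho_\infty=\begin{cases}0,&\beta<\alpha,\\ \eta^x/\eta^y,&\beta=\alpha.\end{cases}
$$

**Lemma 2.** *Under Assumptions 1–6, for every $\rho>\rho_\infty$ there is a constant $C$ such that*

$$
Q_T\le\rho P_T+C\,\mathbb E[V_T^\theta].
$$

Substituting one lemma into the other, with $\kappa^2\rho<1$, gives the main estimate. The two lemmas and the theorem are proved in Appendix B.

**Theorem 1.** *Let Assumptions 1–6 hold and let $0<\beta\le\alpha<1$. Suppose that*

1. *$\beta<\alpha$, or*
2. *$\beta=\alpha$ and $\kappa^2\eta^x<\eta^y$, or*
3. *$\mathcal M_y$ is a single point.*

*Then, for all $T\ge1$,*

$$
P_T+Q_T\le C\,(1+\sigma^2T)^\theta .
$$

**Remark 1.** Some iterate is therefore $\epsilon$-stationary within $\mathcal O(\epsilon^{-2})$ iterations if $\sigma=0$, and within $\mathcal O(\epsilon^{-2/(1-\theta)})$ iterations in general. Three choices of exponents are listed below.

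| $(\alpha,\beta)$ | Condition on $\eta^x,\eta^y$ | Stochastic complexity |
|---|---|---|
| $(2/3,\,1/3)$ | none | $\mathcal O(\epsilon^{-6})$ |
| $(1/2+a,\,1/2-a)$ with $0<a<1/2$ | none | $\mathcal O(\epsilon^{-4/(1-2a)})$ |
| $(1/2,\,1/2)$ | $\kappa^2\eta^x<\eta^y$ | $\mathcal O(\epsilon^{-4})$ |

## 4 Guarantees for RAGDA and RSAGDA

### 4.1 Deterministic and stochastic convergence

We now return to the exact hypotheses of WHJ. The results of this section are proved in Appendix C.

**Theorem 2.** *Let Assumptions 1–5 hold, and let $v_0^x,v_0^y,\eta^x,\eta^y>0$ be arbitrary.*

*(a) With exact gradients and $0<\beta<\alpha<1$,*

$$
\min_{t<T}\big(\|p_t\|+\|q_t\|\big)=\mathcal O(T^{-1/2}).
$$

*(b) With unbiased gradients satisfying (4) and $0<\beta\le\alpha<1$,*

$$
\min_{t<T}\mathbb E\big[\|p_t\|^2+\|q_t\|^2\big]=\mathcal O\big(T^{\alpha-1}+T^{-\alpha}+T^{\beta-1}+T^{-\beta}\big).
$$

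Part (a) is Theorem 1 of WHJ. Part (b) contains their Theorem 2, which requires $2\beta\le\alpha$. It also contains their Theorem 3, which requires Lipschitz second derivatives.

### 4.2 Equal exponents

Cases 1 and 2 of Theorem 1 give all of Theorem 2 except the range $\alpha=\beta$, $\kappa^2\eta^x\ge\eta^y$. In that range we use the fact that the global bound (4) is degenerate. This is the familiar conflict between strong convexity and bounded gradients (Nguyen et al., 2018). The next result also shows that a bound along the iterates would not be enough.

**Proposition 1.**

*(a) If Assumptions 1–5 hold and the stochastic gradients are unbiased and satisfy (4), then $\mathcal M_y$ is a single point.*

*(b) Let $\alpha=\beta$, $\eta^x=\eta^y$ and $v_0^x=v_0^y$. There is an instance satisfying Assumptions 1–6, with $\kappa=1$, $\sigma=0$ and constant second derivatives, on which $\|p_t\|=\|q_t\|=1$ for every $t$.*

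The natural repair of (4) is to require it only at the iterates. Our proof uses the noise bound only there, so Theorem 1 still applies. Under this repair, Theorem 2(b) remains true whenever $\beta<\alpha$ or $\kappa^2\eta^x<\eta^y$. By Proposition 1(b), it is false for $\alpha=\beta$ with unrestricted stepsizes, and the strict inequality in case 2 cannot be replaced by a weak one.

**Remark 2.** At $\alpha=\beta$, the absorption step in Appendix D of WHJ needs a threshold $C_0$ with $C_0^\delta>8\kappa^4(\eta^x/\eta^y)^2$, where $0<\delta\le\log2/\log(TG)$. If $\kappa^2\eta^x\ge\eta^y$, this forces $C_0>(TG)^3$. The threshold then cannot be treated as a constant in the final rate.

**Remark 3.** Unlike (4), Assumptions 1–6 admit noisy problems with $\dim\mathcal M_y>0$. Add centered noise of norm at most $\sigma$ to the gradients of the pursuit game, and take $v_0^y=\eta^y=1$ and $\eta^x=1/2$. Then $\gamma_t\le1$ and $\eta_t\le\gamma_t/2$, so $r_t=\|x_t-y_t\|$ satisfies

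$$
r_{t+1}\le(1-\gamma_t/2)\,r_t+\tfrac32\gamma_t\sigma .
$$

Hence $r_t\le\max\{r_0,3\sigma\}$, which gives Assumption 4.

## 5 Conclusion

The deterministic and stochastic guarantees for Riemannian adaptive gradient descent ascent follow from the same two inequalities, one for $\Phi$ and one for $f$. Neither the restriction $2\beta\le\alpha$ nor second-order smoothness is needed. Some separation of time scales is needed, through either the exponents or the ratio $\eta^x/\eta^y$.

We have kept the assumptions of WHJ that $\Phi$ and $d(y_t,y^*(x_t))$ are bounded. The argument does not address their removal, projected dual updates, or the best ratio threshold when $\kappa>1$.

## Appendix A. Useful lemmas

Write $f_t=f(x_t,y_t)$, $\Phi_t=\Phi(x_t)$ and $h_t=\operatorname{grad}\Phi(x_t)$. Both lemmas in this appendix hold pathwise.

**Lemma 3 (One step).** *Under Assumptions 1–6, there is a constant $B$ that bounds $|f_t|$, $|\Phi_t|$ and the norms of $h_t,p_t,q_t,g_t^x,g_t^y$ for all $t$. Moreover, with $K=Bc_R+\bar cL(1+\kappa)$,*

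$$
\|h_t-p_t\|\le\kappa\|q_t\|, \tag{5}
$$

$$
\eta_t\langle h_t,g_t^x\rangle\le\Phi_t-\Phi_{t+1}+K\eta_t^2\|g_t^x\|^2, \tag{6}
$$

$$
\gamma_t\langle q_t,g_t^y\rangle-\eta_t\langle p_t,g_t^x\rangle\le f_{t+1}-f_t+K\big(\eta_t^2\|g_t^x\|^2+\gamma_t^2\|g_t^y\|^2\big). \tag{7}
$$

*Proof.* Let $y^*=y^*(x_t)$ and $r(y)=d(y,y^*)$. The function $\Phi-f(\cdot,y^*)$ is nonnegative and vanishes at $x_t$, so $h_t=\operatorname{grad}_xf(x_t,y^*)$. Assumption 2, applied at $y^*$ and then at $y$, gives for every $y$

$$
\tfrac\mu2r(y)^2\le\Phi_t-f(x_t,y)\le\|\operatorname{grad}_yf(x_t,y)\|\,r(y)-\tfrac\mu2r(y)^2. \tag{8}
$$

In particular, $\mu r(y_t)\le\|q_t\|$. By Assumption 1, both $\|h_t-p_t\|$ and $\|q_t\|$ are at most $Lr(y_t)$. This proves (5). Together with (3) and (8), it also bounds $h_t-p_t$, $q_t$ and $\Phi_t-f_t$ uniformly. Assumptions 3 and 6 then supply $B$.

Next let $u=\operatorname{Exp}_{x_t}^{-1}(x_{t+1})$ and $w=\operatorname{Exp}_{y_t}^{-1}(y_{t+1})$. Geodesics have parallel velocity. So by Assumption 1, the derivative of $s\mapsto f(\operatorname{Exp}_{x_t}(su),\operatorname{Exp}_{y_t}(sw))$ at $s\in[0,1]$ differs from its value at $0$ by at most $Ls(\|u\|+\|w\|)^2$. Integrating gives

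$$
f_{t+1}\ge f_t+\langle p_t,u\rangle+\langle q_t,w\rangle-L(\|u\|^2+\|w\|^2). \tag{9}
$$

Now hold an arbitrary $y$ fixed. The same integration, followed by (8) and Assumption 1, gives

$$
\begin{aligned}
f(x_{t+1},y)&\le f(x_t,y)+\langle\operatorname{grad}_xf(x_t,y),u\rangle+\tfrac L2\|u\|^2\\
&\le\Phi_t-\tfrac\mu2r(y)^2+\langle h_t,u\rangle+Lr(y)\|u\|+\tfrac L2\|u\|^2 .
\end{aligned}
$$

Since $Lr\|u\|-\frac\mu2r^2\le\frac{L\kappa}2\|u\|^2$ for all $r$, maximizing over $y$ yields

$$
\Phi_{t+1}\le\Phi_t+\langle h_t,u\rangle+\tfrac{L(1+\kappa)}2\|u\|^2. \tag{10}
$$

Finally, Assumption 5 gives

$$
\begin{aligned}
\|u\|^2&\le\bar c\,\eta_t^2\|g_t^x\|^2, &\qquad \|u+\eta_tg_t^x\|&\le c_R\,\eta_t^2\|g_t^x\|^2,\\
\|w\|^2&\le\bar c\,\gamma_t^2\|g_t^y\|^2, &\qquad \|w-\gamma_tg_t^y\|&\le c_R\,\gamma_t^2\|g_t^y\|^2 .
\end{aligned}
$$

Inserting these in (10) and (9) proves (6) and (7). ∎

**Lemma 4 (Summation).**

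*(a) If $|a_t|\le A$ for all $t$ and $0\le b_0\le\dots\le b_{T-1}$, then $\sum_{t<T}b_t(a_{t+1}-a_t)\le2Ab_{T-1}$.*

*(b) Each of the following is at most $CV_T^\theta$:*

$$
\frac1{\eta_{T-1}},\qquad\frac1{\gamma_{T-1}},\qquad\sum_{t<T}\eta_t\|g_t^x\|^2,\qquad\sum_{t<T}\gamma_t\|g_t^y\|^2 .
$$

*Proof.* (a) The sum equals $b_{T-1}a_T-b_0a_0-\sum_{t=1}^{T-1}(b_t-b_{t-1})a_t$. The absolute values of the coefficients add up to $2b_{T-1}$.

(b) The first two quantities are at most $V_T^\alpha/\eta^x$ and $V_T^\beta/\eta^y$. For the third,

$$
\sum_{t<T}\eta_t\|g_t^x\|^2\le\eta^x\sum_{t<T}\frac{v_{t+1}^x-v_t^x}{(v_{t+1}^x)^\alpha}\le\eta^x\int_0^{V_T}\frac{dv}{v^\alpha}=\frac{\eta^xV_T^{1-\alpha}}{1-\alpha}.
$$

In the same way, the fourth is at most $\eta^yV_T^{1-\beta}/(1-\beta)$. All four exponents are at most $\theta$ because $\beta\le\alpha$, and $V_T\ge1$. ∎

## Appendix B. Proof of Theorem 1

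Let $\mathcal F_t$ be generated by the samples drawn before iteration $t$. Then $h_t,p_t,q_t,v_t^y$ and $\eta_{t-1}$ are $\mathcal F_t$-measurable. All expectations below are finite by Lemma 3.

**Proof of Lemma 1.** Divide (6) by $\eta_t$ and sum. Lemma 4, with $a_t=-\Phi_t$ and $b_t=1/\eta_t$, gives

$$
\sum_{t<T}\langle h_t,g_t^x\rangle\le CV_T^\theta .
$$

Taking expectations replaces $g_t^x$ by $p_t$. The lemma follows because, by (5),

$$
2\langle h_t,p_t\rangle\ge\|p_t\|^2-\|h_t-p_t\|^2\ge\|p_t\|^2-\kappa^2\|q_t\|^2. \qquad ∎
$$

**Proof of Lemma 2.** Put $\rho_t=\eta_{t-1}/\gamma_t$. Then

$$
\frac{\eta_t}{\gamma_t}\le\rho_t\le\frac{\eta^x(v_t^y+B^2)^\beta}{\eta^y(v_t^y)^\alpha}.
$$

The right side tends to $\rho_\infty$ as $v_t^y\to\infty$. So there is a constant $M>0$ such that $\rho_t\le\rho$ whenever $v_t^y\ge M$. Let $I_t$ be the indicator of $\{v_t^y\ge M\}$. It is $\mathcal F_t$-measurable and nondecreasing in $t$.

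The iterations with $I_t=0$ add at most $M+B^2$ to the dual accumulator in total. By the conditional Jensen inequality,

$$
\mathbb E\sum_{t<T}(1-I_t)\|q_t\|^2\le\mathbb E\sum_{t<T}(1-I_t)\|g_t^y\|^2\le M+B^2. \tag{11}
$$

For the other iterations we use (7). Replacing $\eta_t$ by $\eta_{t-1}$ on its left side costs at most $B^2(\eta_{t-1}-\eta_t)$. Thus the bounded sequence $a_t=f_t-B^2\eta_{t-1}$ satisfies

$$
\gamma_t\langle q_t,g_t^y\rangle-\eta_{t-1}\langle p_t,g_t^x\rangle\le a_{t+1}-a_t+K\big(\eta_t^2\|g_t^x\|^2+\gamma_t^2\|g_t^y\|^2\big).
$$

Multiply by the nondecreasing weights $b_t=I_t/\gamma_t$ and sum. Since $I_t\eta_t/\gamma_t\le\rho$, Lemma 4 gives

$$
\begin{aligned}
\sum_{t<T}I_t\big(\langle q_t,g_t^y\rangle-\rho_t\langle p_t,g_t^x\rangle\big)
&\le\sum_{t<T}b_t(a_{t+1}-a_t)+K\sum_{t<T}\big(\rho\,\eta_t\|g_t^x\|^2+\gamma_t\|g_t^y\|^2\big)\\
&\le CV_T^\theta .
\end{aligned}
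$$

The factor $I_t\rho_t$ is determined by $\mathcal F_t$ and $\xi_t^y$, and $\xi_t^x$ is independent of these. Taking expectations therefore replaces $g_t^x$ by $p_t$. It also replaces $g_t^y$ by $q_t$ in the first term, whose only factor is $I_t$. Using $I_t\rho_t\le\rho$, we obtain

$$
\mathbb E\sum_{t<T}I_t\|q_t\|^2\le\rho P_T+C\,\mathbb E[V_T^\theta].
$$

Adding (11) completes the proof, since $V_T\ge1$. ∎

**Proof of Theorem 1.** Let $S=P_T+Q_T$. In cases 1 and 2, choose $\rho$ with $\rho_\infty<\rho<\kappa^{-2}$. Lemmas 1 and 2 give $(1-\kappa^2\rho)P_T\le C\,\mathbb E[V_T^\theta]$, and Lemma 2 then gives

$$
S\le C\,\mathbb E[V_T^\theta].
$$

In case 3 we have $Q_T=0$, so the same bound follows from Lemma 1 alone.

By Assumption 6, $\mathbb E[V_T]\le V_0+S+2\sigma^2T$. Jensen's inequality yields

$$
S\le C\,(1+\sigma^2T+S)^\theta .
$$

If $S\le1+\sigma^2T$, this is the claimed bound. Otherwise $S\le C(2S)^\theta$, so $S$ is bounded by a constant because $\theta<1$. ∎

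## Appendix C. Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** (a) Unbiasedness and (4) give $\|\operatorname{grad}_yf\|\le G$ everywhere. By (8) at $t=0$, every point of $\mathcal M_y$ lies within distance $G/\mu$ of $y^*(x_0)$. On a Hadamard manifold, $d(y,\operatorname{Exp}_y(w))=\|w\|$ for every tangent vector $w$. A bounded Hadamard manifold is therefore a single point.

(b) This is the example in Lemma 2.1 of Yang, Li and He (2022), applied to Algorithm 1. Take $f(x,y)=-\frac12\|x-y\|^2$ on $\mathbb R^n\times\mathbb R^n$, with exact gradients, $\operatorname{Retr}_z(u)=z+u$ and $\|x_0-y_0\|=1$.

Since $q_t=-p_t=x_t-y_t$, the two accumulators are always equal. Hence $\eta_t=\gamma_t$, and (2) shows that $x_t-y_t$ is constant. So $\|p_t\|=\|q_t\|=1$ for all $t$.

Here $y^*(x)=x$, $\Phi\equiv0$ and $d(y_t,y^*(x_t))=1$. The assumptions hold with $L=\mu=G=\bar c=1$, $c_R=\sigma=0$, $\tau=-1$ and $\zeta=1/\tanh1$. ∎

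**Proof of Theorem 2.** (a) Case 1 of Theorem 1 with $\sigma=0$ gives $P_T+Q_T\le C$. Hence

$$
\min_{t<T}\big(\|p_t\|+\|q_t\|\big)\le\sqrt{2C/T}.
$$

(b) Assumption 6 holds with $\sigma=2G$. If $\beta<\alpha$ or $\kappa^2\eta^x<\eta^y$, then case 1 or case 2 of Theorem 1 applies. Otherwise case 3 applies, by Proposition 1(a). In every case,

$$
\min_{t<T}\mathbb E\big[\|p_t\|^2+\|q_t\|^2\big]\le\frac{P_T+Q_T}T\le CT^{\theta-1}=C\max\{T^{\alpha-1},T^{-\beta}\}. \qquad ∎
$$
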